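# An Analysis of the Trade-Off Between Redundancy and the Difference of Code Lengths of MDL Codes and Bayes Codes with a Common Quantized Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—A two-step code based on the minimum description length (MDL) principle is never shorter than the Bayes code that mixes the same quantized parameters with the same prior. We ask how small the difference can be made, almost surely and at almost every parameter, if a redundancy $(k/2)\log n+O(\psi(n))$ is allowed, where $\psi(n)\to\infty$. For regular $k$-parameter classes, including multinomial and Markov sources, the least possible limit superior is exactly $\log m$, where the integer $m\le k+1$ is determined by a series test. In particular, the difference can be made to vanish if and only if $\sum_j\psi(2^j)^{-1/2}<\infty$, which requires more than $(\log n)^2$ redundancy. With logarithmic redundancy, the optimum is $\log 3$ for every $k\ge2$. We also find the critical exponents for priors that do not depend on $n$.**

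***Index Terms*—Almost sure convergence, Bayes code, minimum description length (MDL) principle, parameter quantization, universal coding.**

## I. Introduction

A prior on a countable set of sources defines two codes. The MDL code describes one source and then the data, while the Bayes code uses the mixture. Their lengths differ by minus the logarithm of the largest posterior probability.

Goto, Matsushima, and Hirasawa [9] studied the two codes along the sample path. For a finite class with a unique optimal model, they showed that the difference tends to zero almost surely. For a parametric class quantized at width $n^{-1/2}$, they showed that the MDL code eventually exceeds the continuous mixture by an amount between two positive constants. Their explanation is that the cells shrink as fast as the posterior, so that no cell collects all the probability. In a footnote, they also define the mixture over the quantized parameters.

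This explanation suggests a question. Wider cells should let one point collect the posterior probability, but they cost redundancy. How much redundancy is needed before selecting a quantized parameter is almost surely as good as mixing over all of them? What is the least difference when less is allowed?

Work on two-step codes has mainly sought to minimize the code length or to bound the risk [2], [19]. A regret within a constant of the minimax value is attainable for exponential families [10, Ch. 10] and, after enlarging the model, for other families [14]. The decision regions are known to be polyhedra, or asymptotically weighted Voronoi cells [7], [13]. In replicable estimation, lists of $k+1$ estimates are necessary and sufficient when every parameter must be served at one sample size [6], and their sample complexity is known [3]. None of these results determines the difference along a sample path at a typical parameter.

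In this paper, we answer both questions for arbitrary sequences of quantized priors. As the allowed redundancy grows, the least difference descends through the values $\log(k+1),\log k,\ldots,\log2,0$, and we give a necessary and sufficient condition for each step. Like Rissanen's redundancy bound [16], our converse holds at almost every parameter. We then show that a prior which does not depend on $n$ pays a further factor of about $\log n$ for each step from $\log k$ to $\log 2$, and never reaches $0$.

## II. Preliminaries

Let $\mathcal X$ be a finite alphabet and $\Theta\subset\mathbb R^k$ a bounded open set. Each $\theta\in\Theta$ specifies a source $P_\theta$, and the probabilities $P(x^n|\theta)$ are continuous in $\theta$. The data come from one of these sources. Logarithms are natural, and "almost every $\theta$" refers to Lebesgue measure. We write $|\cdot|$ for Euclidean norm, volume, or cardinality, and $\|u\|_J^2=u^TJu$.

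### A. The Codes

A *quantized prior* is a function $w\ge0$ on $\Theta$ with countable support and $0<\sum_uw(u)\le1$. A *scheme* is any sequence $(w_n)$ of quantized priors. It is *fixed* if $w_n$ does not depend on $n$. The code lengths are

$$L_{\rm MDL}(x^n)=-\log\max_u w_n(u)P(x^n|u),\qquad L_{\rm Bayes}(x^n)=-\log\sum_u w_n(u)P(x^n|u).$$

With $\hat P(x^n)=\sup_uP(x^n|u)$, define the *difference* and the *excess redundancy* by

$$\Delta_n=L_{\rm MDL}(X^n)-L_{\rm Bayes}(X^n),\qquad R_n=L_{\rm MDL}(X^n)+\log\hat P(X^n)-\frac k2\log n. \tag{1}$$

By the Laplace approximation [5], $R_n$ is, up to $O(1)$, the excess of the MDL code over a mixture with a smooth positive density. The quantization of [9] has $R_n=O(1)$.

### B. Redundancy Budgets

A *budget* is a nondecreasing function $\psi\ge2$ that is eventually bounded by some power of $\log n$. We put $\psi_j=\psi(2^j)$. A scheme *meets* $\psi$ at $\theta$ if

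$$\lim_{K\to\infty}\limsup_{n\to\infty}P_\theta\{R_n>K\psi(n)\}=0. \tag{2}$$

Our converses assume only (2). Our constructions satisfy $R_n\le O(\psi(n))$ almost surely (a.s.).

Let $\Delta^*(\psi)$ be the infimum of the numbers $g$ such that some scheme, at almost every $\theta$, meets $\psi$ and has $\limsup_n\Delta_n\le g$ a.s. Define $\Delta^*_{\rm fix}(\psi)$ in the same way with fixed schemes.

For integers $r\ge1$, let

$$H_r(x)=\sum_{1\le i\le x}i^{-r/2},\qquad p_r(x)=\frac{x^{1-r}}{H_r(x)}\asymp\begin{cases}x^{-1/2},&r=1,\\ 1/(x\log x),&r=2,\\ x^{1-r},&r\ge3.\end{cases} \tag{3}$$

## III. Analysis for Priors Depending on the Sample Size

### A. Assumptions

Put $\ell_n(u)=\log\{\hat P(X^n)/P(X^n|u)\}$. The following condition is assumed throughout.

*Condition 1:*

i) (Smoothness) The Fisher information matrix $I(\theta)$ is positive definite and locally Lipschitz.

ii) (Gaussian approximation) For each $\theta$, the source can be realized together with a standard $k$-dimensional Brownian motion $W$ so that the following holds. Put

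$$Z_n=\theta+I(\theta)^{-1/2}W(n)/n.$$

For every $a\ge1$, with $\delta_n=(\log n)^a/\sqrt n$, almost surely

$$\sup_{|u-\theta|\le\delta_n}\Big|\ell_n(u)-\frac n2\|u-Z_n\|_{I(\theta)}^2\Big|\to0,\qquad \liminf_{n\to\infty}\ \inf_{|u-\theta|>\delta_n}\frac{\ell_n(u)}{n\delta_n^2}>0. \tag{4}$$

### B. Examples for Model Class

*Example 1 (Multinomial and Markov Sources):* Consider the Markov sources of a given order, possibly zero, with positive transition probabilities and a known initial state. Let $\theta_s$ be the vector of free transition probabilities at state $s$. Let $q_s$ be the stationary probability of $s$, and $n_s$ its number of occurrences. Then $I(\theta)$ has diagonal blocks $q_s\Sigma_s^{-1}$, where $\Sigma_s={\rm diag}(\theta_s)-\theta_s\theta_s^T$, and i) holds.

Let $\hat\theta$ consist of the empirical transition frequencies. The vector with blocks $n_s(\hat\theta_s-\theta_s)/q_s$ is a centered additive functional of a finite irreducible aperiodic chain, with asymptotic covariance $I(\theta)^{-1}$. Such a functional can be coupled with a Brownian motion of that covariance, with error $O(n^{1/2-\kappa})$ a.s. for some $\kappa\in(0,1/2)$ [12]. A fixed initial state changes it by $O(1)$, by coupling with the stationary chain.

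Since $n_s/n=q_s+O(\sqrt{\log\log n/n})$, we obtain $\hat\theta=Z_n+O(n^{-1/2-\kappa})$ a.s. Finally, $\ell_n(u)=\sum_sn_sD(\hat\theta_s\|u_s)$, where $D$ is the Kullback–Leibler divergence. Taylor's formula gives the first part of (4), and Pinsker's inequality gives the second. □

### C. Essential Lemmas for Analysis

For a quantized prior $w$, a positive definite matrix $J$, and $t>0$, define

$$F(u;t,z)=-\log w(u)+\frac t2\|u-z\|_J^2,\qquad M_J(t,z)=\min_uF(u;t,z).$$

At $t=n$ we use $w=w_n$. Only finitely many $u$ have $-\log w(u)$ below a given bound. Hence, near any $(t,z)$, only finitely many points compete for the minimum.

A minimizer is called a *winner*. There is an *$\epsilon$-tie of $m$ points* at $(t,z)$ if at least $m$ points satisfy $F\le M_J+\epsilon$.

*Lemma 1:* Fix $\theta$ and $a\ge1$. Almost surely, the following holds for every sequence $J_n=I(\theta)+O(n^{-1/4})$. Write $M_n=M_{J_n}(n,Z_n)$. Along those $n$ for which $\min(R_n,M_n)\le(\log n)^a$,

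$$R_n=M_n-\frac k2\log n+o(1),\qquad \Delta_n=\log\sum_ue^{M_n-F(u;n,Z_n)}+o(1). \tag{5}$$

*Proof:* We use (4) and the law of the iterated logarithm. On $|u-\theta|\le\delta_n$, the functions $\ell_n(u)$ and $\frac n2\|u-Z_n\|^2_{J_n}$ differ uniformly by $o(1)$. Elsewhere both exceed a positive multiple of $(\log n)^{2a}$. Since $\sum_u w_n(u)\le1$, the latter points are negligible in both maxima and both sums. □

In the next lemma, distances and inner products are those of $J$. Given $t$ and $h>0$, call a point $g$ *regular* if some winner at $(t,g)$ is within $h$ of $g$.

*Lemma 2:*

i) If each point within $2h$ of $z$ is within $h$ of a regular point, then every winner at $(t,z)$ is within $12h$ of $z$.

ii) If $u$ and $v$ are within $13h$ of $y$, then moving from $(t,y)$ to $(t',y')$ changes $F(u)-F(v)$ by at most $26t'h\|y'-y\|_J+85h^2|t'-t|$.

*Proof:* For i), let $u\ne z$ be a winner, and let $e$ be the unit vector from $z$ toward $u$. Take a regular $g$ within $h$ of $z+2he$, and a winner $v$ at $g$ within $h$ of $g$. Adding the two optimality inequalities gives $\langle v-u,g-z\rangle\ge0$. Therefore

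$$h\|u-z\|_J\le\langle u-z,g-z\rangle\le\langle v-z,g-z\rangle\le4h\cdot3h.$$

For ii), changing $t$ first contributes at most $\frac12(13h)^2|t'-t|$. Changing $y$ then contributes $t'|\langle u-v,y'-y\rangle|$. □

Next, let $U\subset\Theta$ be a closed cube on which the eigenvalues of $I$ lie in $[1/\lambda,\lambda]$. Under $\mathbb P$, let $\theta$ be uniform on $U$ and independent of $W$. Let $g_v$ be the centered Gaussian density whose covariance is $\lambda v$ times the identity. **The positive constants $c$ and $C$ depend only on $k$ and $\lambda$.**

*Lemma 3:* For large $n$, the density of $Z_n$ lies between $c/|U|$ and $C/|U|$ on $U$. For $n<n'$, the joint density of $(Z_n,Z_{n'})$ is at most $C|U|^{-1}g_{1/n-1/n'}(z-z')$.

*Proof:* Given $\theta$, the vectors $Z_{n'}-\theta$ and $Z_n-Z_{n'}$ are independent Gaussians. Their densities are at most $Cg_{1/n'}$ and $Cg_{1/n-1/n'}$. Integrating over $\theta$ gives the upper bounds. For the lower bound at $z\in U$, integrate only over $\theta\in U$ with $|\theta-z|\le n^{-1/2}$. □

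Call Borel sets $A_n\subset U$ *$(m,\epsilon)$-targets* if the following holds for some $a$ and all large $n$. For each $z\in A_n$, there is a matrix $J$ within $n^{-1/4}$ of $I(z)$ such that $M_J(n,z)\le(\log n)^a$ and there is an $\epsilon$-tie of $m$ points at $(n,z)$.

*Lemma 4:* Let $A_n$ be $(m,\epsilon)$-targets. Suppose that $P_\theta\{\limsup\Delta_n\ge\log m-\epsilon\}<1$ for every $\theta$ in a Borel set $B$. Then

$$\mathbb P\{Z_n\in A_n\text{ infinitely often}\}\le|U\setminus B|/|U|.$$

*Proof:* For each $\theta$, the event has probability zero or one, by the Hewitt–Savage law for the increments of $W$. By (5), it implies $\limsup\Delta_n\ge\log m-\epsilon$. So its probability is zero for $\theta\in B$. □

### D. Main Results

We first state the converse. It places no restriction on the locations or the weights of the quantized parameters.

*Theorem 1:* Let $1\le r\le k$ and $\sum_jp_r(\psi_j)=\infty$. For every scheme, at almost every $\theta$ where it meets $\psi$,

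$$\limsup_{n\to\infty}\Delta_n\ge\log(r+1)\quad\text{a.s.}$$

*Proof:* See Appendix A. □

In particular, every scheme with bounded excess redundancy has $\limsup\Delta_n\ge\log(k+1)$. The next theorem shows that the series cannot be improved.

*Theorem 2:* Let $\psi(n)\to\infty$. Suppose that either $m=k+1$, or $1\le m\le k$ and $\sum_jp_m(\psi_j)<\infty$. There is a scheme such that, at almost every $\theta$,

$$R_n\le O(\psi(n))\quad\text{and}\quad\limsup_{n\to\infty}\Delta_n\le\log m\quad\text{a.s.}$$

*Proof:* See Appendix B. □

*Theorem 3:* Let $\psi(n)\to\infty$. Let $m$ be the least integer in $\{1,\ldots,k\}$ with $\sum_jp_m(\psi_j)<\infty$, and let $m=k+1$ if there is none. Then $\Delta^*(\psi)=\log m$, and the infimum is attained. In particular,

$$\Delta^*\big((\log n)^\beta\big)=\begin{cases}0,&\beta>2,\\ \log\min\{k+1,\ 2+\lfloor1/\beta\rfloor\},&0<\beta\le2.\end{cases} \tag{6}$$

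*Proof:* Apply Theorem 2 and, if $m\ge2$, Theorem 1 with $r=m-1$. Equation (6) follows from (3). □

The series has the following interpretation. A budget $\psi$ permits cells that are $\sqrt\psi$ standard deviations wide. Near ties of $r+1$ points then occupy a fraction $\psi^{-r}$ of the parameter space. While $n$ doubles, the estimator has about $\psi$ chances to enter this region, and its visits come in clusters of size $H_r(\psi)$. Thus $p_r(\psi)$ is the probability of a visit during one doubling.

## IV. Analysis for Fixed Priors

A fixed prior describes a countable model class that must serve every sample size, as in [2]. Theorem 1 applies to it, but a stronger converse holds.

*Theorem 4:* Let $\beta\ge1$, and let $0\le d\le k$ be an integer with $d(\beta-1)<1$. For every fixed prior, at almost every $\theta$ where it meets the budget $(\log n)^\beta$,

$$\limsup_{n\to\infty}\Delta_n\ge\log(d+2)\quad\text{a.s.}$$

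*Proof:* See Appendix C. □

*Theorem 5:* Let $\beta>1$. Suppose that $m=k+2$ or $(m-1)(\beta-1)>1$. There is a fixed prior such that, at almost every $\theta$,

$$R_n\le O((\log n)^\beta)\quad\text{and}\quad\limsup_{n\to\infty}\Delta_n\le\log m\quad\text{a.s.}$$

*Proof:* See Appendix D. □

Consequently, for every $\beta>1$ other than $1+1/d$, $d=1,\ldots,k$,

$$\Delta^*_{\rm fix}\big((\log n)^\beta\big)=\log\min\Big\{k+2,\ 2+\Big\lfloor\frac1{\beta-1}\Big\rfloor\Big\}. \tag{7}$$

Two effects explain the change from (6) to (7). First, the losses caused by wide cells accumulate over successive doublings of $n$, so only about $\psi(n)/\log n$ is available at each doubling. Second, new cells must appear as $n$ grows. The sample size therefore acts as an extra coordinate, and one more point can take part in a tie.

## V. Discussion

The table gives the infimum of the exponents $\beta$ for which the budget $(\log n)^\beta$ permits $\limsup\Delta_n\le\log m$.

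| | $m=1$ | $2\le m\le k$ | $m=k+1$ |
|---|---|---|---|
| Prior depending on $n$ | $2$ | $1/(m-1)$ | $0$ |
| Fixed prior | impossible | $m/(m-1)$ | $(k+1)/k$ |

Theorem 3 is finer than the table. With $\psi(n)=(\log n)^2(\log\log n)^a$, the difference can vanish exactly when $a>2$. For $k\ge2$, no scheme with redundancy $O(\log n)$ improves on $\log3$. The budget $(\log n)^{3/4}$ already attains $\log3$ and keeps the optimal leading term $(k/2)\log n$.

These thresholds are specific to almost sure convergence. For the schemes of Appendix B, the difference of $F$ between any two competing points is Gaussian with variance of order $\psi_j$. Hence $\Delta_n\to0$ in probability however slowly $\psi$ grows.

The result for fixed priors is less complete than Theorem 3. At $\beta=1+1/d$, we only place the optimum between $\log(d+1)$ and $\log(d+2)$. For $\beta\le1$, we only prove the lower bound $\log(k+2)$.

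## VI. Conclusion

We have determined the least almost sure difference between an MDL code and the Bayes code with the same quantized prior, for every unbounded budget. It is always the logarithm of an integer, and removing it costs more than $(\log n)^2$ nats. The remaining exponents for fixed priors, and sources outside the model class, are left for future work.

## Appendix A
## The Proof of Theorem 1

We locate ties geometrically and then use the second moment method [11]. The series is related to the escape tests for Brownian motion in [8] and [17].

Fix $\epsilon\in(0,1)$. Let $B$ be the Borel set of $\theta$ where the scheme meets $\psi$ but $P_\theta\{\limsup\Delta_n\ge\log(r+1)-\epsilon\}<1$. It suffices to show that $|B|=0$.

Suppose otherwise. Take a density point of $B$, and choose $\lambda$ for a compact neighborhood of it. For any $\delta>0$, there are a cube $U$ in this neighborhood and a number $K$ such that, outside a subset of $U$ of measure $\delta|U|$,

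$$\theta\in B\quad\text{and}\quad\limsup_nP_\theta\{R_n>K\psi(n)\}\le\delta. \tag{8}$$

For small $\delta$, we construct $(r+1,\epsilon)$-targets that are hit infinitely often with probability at least $c$. Since $c$ does not depend on $\delta$, this contradicts Lemma 4.

*Step 1 (Most points are regular).* Let $j$ be large, $N=2^j$, and $3N/4\le n\le N$. Put $h=(K_1\psi_j/N)^{1/2}$, where $K_1\ge1$ is chosen below. Partition $U$ into equal cubes $Q$ with side between $200\sqrt\lambda\,h$ and $400\sqrt\lambda\,h$. When working in $Q$, take $J$ to be the value of $I$ at its center, and measure distances by $J$.

Call $z\in Q$ *bad* unless it is regular and

$$M_J(n,z)\le\tfrac k2\log n+K\psi_j+1. \tag{9}$$

By (8), Lemma 1, and Fatou's lemma, the $\mathbb P$-probability that $Z_n$ is a point of $U$ violating (9) has limit superior at most $2\delta$. By Lemma 3, these points have measure at most $C\delta|U|$ for large $j$.

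If $z$ satisfies (9) but is not regular, the term of its winner gives

$$\sum_uw_n(u)e^{-n|u-z|^2/(4\lambda)}\ge n^{-k/2}e^{nh^2/4-K\psi_j-1}.$$

The left side has integral at most $Cn^{-k/2}$. By Markov's inequality, we can fix $K_1$ so that these points have measure at most $\delta|U|$.

Call $Q$ *good* if its bad part has smaller volume than a ball of radius $h$. Such a ball has volume at least $c|Q|$. For small $\delta$, at least half of the cubes are therefore good.

*Step 2 (Each slice contains a tie).* Let $Q$ be good, and let $Q'$ be the concentric closed cube of half the side. Its distance from $\partial Q$ is at least $50h$. Every ball of radius $h$ in $Q$ contains a point that is not bad. Hence, at every $y$ within $40h$ of $Q'$, all winners are within $12h$ of $y$, by Lemma 2. At these points we also have $M_J(n,y)=O(\log n+\psi_j)$.

A *slice* is an $r$-dimensional plane on which the last $k-r$ coordinates are constant. Let a slice contain $z\in Q'$, and let $u$ win at $z$. Differences of $F$ are affine in $y$, so the set of points $y$ of the slice at which $u$ wins is closed and convex. Those of its points that are within $40h$ of $z$ are within $24h$ of $z$. By convexity, the whole set is within $24h$ of $z$.

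This compact set has an extreme point, at which at least $r$ of its locally finitely many constraints are active. So the slice contains a point within $24h$ of $Q'$ that has $r+1$ winners. Let $y$ be the lexicographically first such point; this is a Borel choice.

Put $\rho_j=\epsilon/(26Nh)\le h$. At any $y'$ within $\rho_j$ of $y$, the winners are within $13h$ of $y$. By Lemma 2, ii), there is an $\epsilon$-tie of $r+1$ points at $y'$.

Let $A_n$ be the union of these $r$-dimensional balls of radius $\rho_j$, one for each good $Q$ and each slice meeting $Q'$. These sets are targets. With $q_j=(\rho_j/h)^r=(\epsilon/(26K_1\psi_j))^r$, we have

$$cq_j\le\frac{|A_n|}{|U|}\le Cq_j,\qquad \sup_z\int_{A_n}g_v(z-z')\,dz'\le C\rho_j^r\Big(\frac1h+\frac1{\sqrt v}\Big)^r. \tag{10}$$

For the second bound, factor $g_v$ along and across the slices. Each slice carries at most one ball per cube. The suprema of the $r$-dimensional factor over the cubes sum to at most $C(1/h+1/\sqrt v)^r$.

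*Step 3 (The targets are hit).* Let $T_j$ consist of the multiples of $\lceil N/(8\psi_j)\rceil$ in $[3N/4,N]$. For large $j$, it has between $\psi_j$ and $3\psi_j$ elements. Put

$$Y_j=\frac1{H_r(\psi_j)}\sum_{n\in T_j}1\{Z_n\in A_n\},\qquad\mu_j=\frac{\psi_jq_j}{H_r(\psi_j)}.$$

Then $\mu_j$ is a constant multiple of $p_r(\psi_j)$, and $\mathbb EY_j\ge c\mu_j$.

Let $n<n'$, with $n\in T_i$ and $n'\in T_j$, and put $v=1/n-1/n'$. Since $\rho_j^2\le2^{-j}/\psi_j$, Lemma 3 and (10) give

$$\mathbb P\{Z_n\in A_n,\ Z_{n'}\in A_{n'}\}\le Cq_i\big\{q_j+(2^j\psi_jv)^{-r/2}\big\}.$$

If $i=j$ and the two times are $l$ steps apart in $T_j$, then $2^j\psi_jv\ge l/8$. If $i<j$, then $v\ge2^{-i}/3$. Using $x^{1-r/2}\le2H_r(x)$, we obtain

$$\mathbb EY_j^2\le C(\mu_j^2+\mu_j),\qquad \mathbb EY_iY_j\le C\mu_i\big(\mu_j+2^{-(j-i)/2}\big)\quad(i<j).$$

Let $S=\sum_{j=j_0}^{j_1}\mu_j$. By the Cauchy–Schwarz inequality, some $Y_j$ with $j_0\le j\le j_1$ is positive with probability at least $cS^2/(S^2+S)$. Let $j_1\to\infty$, so that $S\to\infty$, and then let $j_0\to\infty$. The targets are hit infinitely often with probability at least $c$. □

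## Appendix B
## The Proof of Theorem 2

We perturb the weights of a grid. Choosing weights one at a time to remove degeneracies is an idea from mesh generation [4]. Using random weights to break ties goes back at least to [15].

For $2^j\le n<2^{j+1}$, put $h=(\psi_j2^{-j})^{1/2}$ and $G_j=\{a\in\mathbb Z^k:ha\in\Theta\}$. For large $j$, define

$$w_n(ha)=|G_j|^{-1}\exp\{-nh^2\xi_j(a)\},\qquad a\in G_j,$$

where the numbers $\xi_j(a)\in[0,1]$ are chosen below. With $J=I(\theta)$,

$$F(ha;n,Z_n)=\log|G_j|+nh^2f_a,\qquad f_a=\xi_j(a)+\tfrac12\|a-Z_n/h\|_J^2.$$

Here $\psi_j\le nh^2\le2\psi_j$, $|G_j|=O(n^{k/2})$, and $\min_af_a=O(1)$. Lemma 1 gives $R_n\le O(\psi(n))$ a.s.

Since $\psi_j\to\infty$, there is $D=D(\theta)$ such that the points with $|a-Z_n/h|>D$ contribute $o(1)$ to the sum in (5). A bounded number of points remain. It suffices to show that, for each integer $\tau$, almost surely for large $n$, no $m+1$ of them have values of $F$ within $\tau$ of one another.

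*Case 1 ($m=k+1$).* List as $\alpha_1,\alpha_2,\ldots$ the nonzero finitely supported functions $\alpha:\mathbb Z^k\to\mathbb Z$ such that $\sum_b\alpha(b)=0$, $\sum_b\alpha(b)b=0$, and the lexicographically last point of the support is $0$. Choose the $\xi_j(a)$ in lexicographic order so that

$$\Big|\sum_b\alpha_i(b)\Big(\xi_j(a+b)+\tfrac12\|b\|^2_{I(ha)}\Big)\Big|\ge2^{-i-2} \tag{11}$$

whenever $a+{\rm supp}\,\alpha_i\subset G_j$. This is possible because $|\alpha_i(0)|\ge1$, so the excluded values of $\xi_j(a)$ have total length at most $1/2$.

Any $k+2$ lattice points satisfy an integer affine relation, which is a translate of some $\alpha_i$. Finitely many $i$ suffice for all sets of diameter at most $2D$. In $\sum_b\alpha_i(b)f_{a+b}$, the terms containing $Z_n$ cancel. Since $I(ha)\to J$, this sum differs from the one in (11) by $o(1)$.

So among any $k+2$ remaining points, two values of $f$ differ by at least a positive constant depending on $\theta$. The corresponding difference of $F$ tends to infinity.

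*Case 2 ($m\le k$).* Let all the $\xi_j(a)$ be independent and uniform, and independent of the source. Fix $\theta$. Since $p_m(x)\ge x^{-m}$ and $\psi_j$ is nondecreasing, convergence of the series gives $j\psi_j^{-m}\to0$. The law of the iterated logarithm then gives $|Z_n-\theta|/h\to0$. Thus we need only consider the boundedly many $a$ with $|a-\theta/h|\le D+1$.

Fix distinct such points $a_0,\ldots,a_m$. Let $A$ be the matrix with rows $(a_i-a_0)^TJ^{1/2}$. The process $W'(s)=s2^{-j/2}W(2^j/s)$ is a standard Brownian motion, and

$$\psi_j(f_{a_i}-f_{a_0})=\psi_j\xi_j(a_i)+\kappa_i-\sqrt{\psi_j}\,\big(AW'(2^j/n)\big)_i,\qquad 1\le i\le m.$$

Here $\kappa_i$ does not depend on $n$, on $W$, or on $\xi_j(a_1),\ldots,\xi_j(a_m)$.

Suppose that the $m+1$ values of $F$ are within $\tau$ of one another at some $n\in[2^j,2^{j+1})$. Then the vector $(\psi_j\xi_j(a_i)+\kappa_i)_i$ is within $\tau\sqrt m$ of the path $\sqrt{\psi_j}AW'[0,1]$. Given $W$ and $\xi_j(a_0)$, this vector has density at most $\psi_j^{-m}$.

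In law, the path is the image under $(AA^T)^{1/2}$ of an $m$-dimensional Brownian path of duration $\psi_j$. This map has bounded norm. Comparison with a maximal $1$-separated subset of the Brownian path shows that the expected volume of the neighborhood is $O(V_m(\psi_j))$. Here $V_m(T)$ is the expected volume of the unit neighborhood of a Brownian path of duration $T$ in $\mathbb R^m$.

We have $V_1(T)=O(\sqrt T)$ by scaling, $V_m(T)=O(T)$ by subadditivity, and $V_2(T)=O(T/\log T)$ by Spitzer's theorem [18]. In every case $V_m(T)=O(T/H_m(T))$. The probability of a tie in block $j$ is therefore $O(p_m(\psi_j))$.

By the Borel–Cantelli lemma, only finitely many blocks contain a tie. By Fubini's theorem, one choice of the $\xi_j(a)$ has this property a.s. for all integers $\tau$ and almost every $\theta$. □

## Appendix C
## The Proof of Theorem 4

Define $\epsilon,B,\lambda,\delta,U$ as in Appendix A, with $d+2$ in place of $r+1$. Slices now have dimension $d$. It again suffices to construct targets that are hit infinitely often with probability at least $c$.

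For $\theta\in B$, we have the deterministic bound

$$M_{I(\theta)}(n,\theta)=O((\log n)^\beta). \tag{12}$$

Indeed, with $J=I(\theta)$, we have $M_J(n,\theta)\le2M_J(n,Z_n)+n\|Z_n-\theta\|_J^2$. By (2) and Lemma 1, the right side is $O((\log n)^\beta)$ with positive probability for all large $n$.

Choose $\gamma>\beta-1$ with $d\gamma<1$. For a large integer $s$, put

$$L=\lceil(2\beta+2\gamma+2)\log_2s\rceil,\qquad h(t)=(s^\gamma/t)^{1/2}.$$

The *windows* are the intervals $[t_0,t_1]$ with $t_0=2^{s+2Lp}$, $p=1,2,\ldots$, and $t_1=2^Lt_0\le2^{2s}$. Their number is of order $s/\log s$.

*Step 1 (Most points are regular in many windows).* By (12), for a suitable $K$ and all large $s$, we have $M_{I(z)}(2^{2s},z)\le Ks^\beta$ outside a subset of $U$ of measure $2\delta|U|$. Call $z$ *bad* for a window if this bound fails, or if

$$M_{I(z)}(t_1,z)-M_{I(z)}(t_0/2,z)>s^\gamma/8.$$

Since the prior is fixed, $M$ is nonnegative and nondecreasing in $t$. A point satisfying the first bound is therefore bad for at most $8Ks^{\beta-\gamma}=o(s/\log s)$ windows. So in at least half of the windows, the bad set has measure at most $5\delta|U|$. We keep only these windows and fix one of them.

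Partition $U$ into equal cubes $Q$ with side between $sh(t_0)$ and $2sh(t_0)$. In each cube, use the matrix $J$ at its center, as before. At points that are not bad, this changes $M$ by $o(1)$ for $t\le t_1$. If $u$ wins at such a point $z$ at a time $t$ in the window, then

$$\tfrac t4\|u-z\|_J^2\le M_J(t,z)-M_J(t/2,z)\le s^\gamma/4.$$

Thus $u$ is within $h(t)$ of $z$.

Call $z\in Q$ *central* if it satisfies three conditions:

- It is not bad.
- It is farther than $100h(t_0)$ from $\partial Q$.
- For each $t$ in the window, every ball of radius $h(t)$ centered within $50h(t)$ of $z$ contains a point that is not bad.

If only the last condition fails, the Hardy–Littlewood maximal function of the bad set is at least $c$ at $z$. By the maximal inequality, the noncentral points have measure at most $(C\delta+o(1))|U|$. Call $Q$ *good* if at least half of it is central. For small $\delta$, at least half of the cubes are good.

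By Lemma 2, for central $z$ and $t$ in the window,

$$\|y-z\|_J\le40h(t)\ \Longrightarrow\ \text{all winners at }(t,y)\text{ are within }12h(t)\text{ of }y. \tag{13}$$

*Step 2 (New cells produce ties).* We claim the following for all central $z\in Q$ outside a set of measure $o(|Q|)$. There are $t$ in the window and $y$ in the slice through $z$, within $13h(t)$ of $z$, such that $(t,y)$ has an $\epsilon/2$-tie of $d+2$ points, all within $13h(t)$ of $y$.

Let $u$ win at $(t_1,z)$. Let $\Gamma$ be the set of $(t,y)$, with $t\ge t_0$ and $y$ in the slice, at which $u$ wins. Differences of $F$ are affine in the $d+1$ coordinates $(t,t(y-z))$. In these coordinates, $\Gamma$ is closed and convex.

On the connected set $\Gamma\cap\{t\le t_1\}$, the function $\|y-z\|_J/h(t)$ takes the value $0$. By (13), it omits the interval $(13,40]$. It is therefore at most $13$, and this part of $\Gamma$ is compact. Let $t_*$ be its least time.

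If $t_*>t_0$, take an extreme point of the face $t=t_*$. It is an extreme point of $\Gamma$ at which the constraint $t\ge t_0$ is inactive. So at least $d+1$ other points tie with $u$ there, and the claim follows from (13).

If $t_*=t_0$, then $u$ wins at some $(t_0,y)$. Consider the support points in $Q$ with $-\log w\le2Ks^\beta$; they include $u$. Independently of $z$, divide them into $O(s^{k(1+\gamma)+\beta})$ classes, each of diameter at most $\epsilon/(100t_0h(t_0))$, on each of which $\log w$ varies by at most $\epsilon/4$.

If the class of $u$ has at least $d+2$ members, they form the required tie at $(t_0,y)$. Otherwise $z$ is within $h(t_1)$ of a member of a class with at most $d+1$ members. All such $z$ together have measure

$$O\big(s^{k(1+\gamma)+\beta}h(t_1)^k\big)=O\big(s^{k\gamma+\beta}2^{-kL/2}\big)|Q|=o(|Q|).$$

This proves the claim.

*Step 3 (Targets).* Split the window into $L$ dyadic blocks $[N,2N]$. In each block, put $h=h(N)$ and $\rho=\epsilon/(300Nh)$. Its *grid times* are the multiples of $\lfloor\epsilon/(400h^2)\rfloor$ in $[N,2N)$.

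For a grid time $n$, call $(n,y)$ *admissible* if the closed ball of radius $\rho$ about $y$ in its slice lies in the closure of $Q$, and each point of this ball has an $\epsilon$-tie of $d+2$ points and $M_J\le s^{\beta+\gamma+1}$ at time $n$. By (13) and Lemma 2, ii), each $(t,y)$ from Step 2 gives an admissible pair when $t$ is moved to the nearest grid time of its block.

For each block, cut each good $Q$ into equal subcubes with side between $h$ and $2h$. A *piece* is the intersection of a closed subcube with a slice. In each piece that has an admissible pair, select the lexicographically first pair $(n,y)$ and put its ball into $A_n$. Within a block, these balls have bounded overlap.

Each $z$ covered by Step 2 is, for some block, within $13h$ of a selected piece in its own slice. Since $\rho/h=\epsilon/(300s^\gamma)$ in every block, integration over the slices gives

$$\sum_{n\text{ in the window}}|A_n\cap Q|\ge q|Q|,\qquad q=c(\epsilon s^{-\gamma})^d.$$

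Shrink the sets so that equality holds for every good $Q$. They remain $(d+2,\epsilon)$-targets.

*Step 4 (The targets are hit).* Let $Y_p$ count the hits in window $p$. By Lemma 3, $cq\le\mathbb EY_p\le Cq$.

Suppose that $n$ is in window $p$ and $n'$ is in a later window $p'$. Then $g_{1/n-1/n'}\le Cg_{1/n}$, and the cubes of window $p'$ have side at most $n^{-1/2}$. Hence

$$\sum_{n'}\int_{A_{n'}}g_{1/n-1/n'}(z-z')\,dz'\le Cq\sum_Q|Q|\sup_{z'\in Q}g_{1/n}(z-z')\le Cq.$$

It follows that $\mathbb EY_pY_{p'}\le Cq^2$.

Now consider the same sum over the grid times $n'>n$ in one block of the window of $n$. The first term is at most $1$. For the others, $v=1/n-1/n'$ lies between $c\rho^2$ and $1/t_0$. Divide them into $O(\log s)$ groups, each with $V\le v\le2V$ for some $V\ge c\rho^2$.

Each piece carries at most one ball in the whole block. As in (10), each group therefore contributes at most $C\rho^d(1/h+1/\sqrt V)^d\le C$. Summing over groups and blocks gives $\mathbb EY_p^2=O(q\log^2s)$.

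Since $d\gamma<1$, we have $(s/\log s)q/\log^2s\to\infty$. By the Cauchy–Schwarz inequality, some target is hit during $[2^s,2^{2s}]$ with probability at least $c$, for all large $s$. Let $s$ run through the powers of $4$, so that these intervals are disjoint. By Fatou's lemma, the targets are hit infinitely often with probability at least $c$. This contradicts Lemma 4. □

## Appendix D
## The Proof of Theorem 5

Put $\phi_i=i^{\beta-1}$ and $h_i=(\phi_i2^{-i})^{1/2}$. The points of *level* $i$ are those of $\Theta$ in a translate of $h_i\mathbb Z^k$. Choose the translates to be disjoint. For $u$ of level $i$, define

$$w(u)=w_0\exp\{-i^\beta-\phi_i\xi(u)\},\qquad\xi(u)\in[0,1].$$

Level $i$ has $e^{O(i)}$ points and $\beta>1$. So one constant $w_0>0$ ensures $\sum_uw(u)\le1$ for every $\xi$.

Let $2^j\le n<2^{j+1}$ and $J=I(\theta)$. Level $j$ shows that $M_J(n,Z_n)\le j^\beta+O(\phi_j)$. With Lemma 1, this proves the bound on $R_n$. Also $|Z_n-\theta|=o(h_j)$ a.s.

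Call $u$ *$j$-relevant to $\theta$* if $|u-\theta|\le h_j\log^2j$ and its level lies in $[j-\log^2j,\ j+\log\log j]$. There are $(\log j)^{O(1)}$ such points. At almost every $\theta$, the other points contribute $o(1)$ to the sum in (5), as follows.

- A level $j+l$ with $l>\log\log j$ contributes at most $2^{kl/2}e^{-l\phi_j+O(\phi_j)}$. These bounds sum to $o(1)$.
- The distant points of the intermediate levels contribute at most $\exp\{O(\phi_j\log^2j)-c_\theta\phi_j\log^4j\}$, where $c_\theta>0$.
- By the Borel–Cantelli lemma, almost every $\theta$ is at distance at least $c_\theta h_i/i^2$ from level $i$, for all $i$. On the levels $i<j-\log^2j$, the quadratic term of $F$ therefore exceeds every power of $j$, while the total weight is at most $1$.

It now suffices to ensure that, eventually, no $m+1$ relevant points have values of $F$ within $\log j$ of one another. The sum in (5) is then at most $m+o(1)$. Let the $\xi(u)$ be independent and uniform, and independent of the source.

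*Case 1 ($(m-1)(\beta-1)>1$).* Divide $[2^j,2^{j+1}]$ into $\lceil\phi_j\rceil$ equal intervals, and extend the definition of $Z_n$ to real times. Almost surely, for large $j$, the oscillation of $W$ on each interval is at most $(2^j/\phi_j)^{1/2}\log j$. The difference of $F(\cdot\,;t,Z_t)$ between two relevant points then oscillates by $O(\log^4j)$ on each interval.

A tie in the block thus forces $m+1$ values to be within $O(\log^4j)$ of one another at an endpoint. Condition on $W$, and take a union bound over the endpoints and the sets of points. The probability is at most $(\log j)^{O(1)}\phi_j^{1-m}$, which is summable. The Borel–Cantelli lemma and Fubini's theorem finish this case.

*Case 2 ($m=k+2$).* A *cluster of rank $j$* is a set of $k+3$ points that are $j$-relevant to a common parameter. For each cluster, fix a member $u_0$ and real numbers $\alpha_u$ with $\max|\alpha_u|=1$ and

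$$\sum\alpha_u=0,\qquad\sum\alpha_uu=0,\qquad\sum\alpha_u\|u-u_0\|_{I(u_0)}^2=0. \tag{14}$$

These are $k+2$ linear equations, so a solution exists. The event

$$\Big|\sum\alpha_u\log w(u)\Big|<(k+4)\log j \tag{15}$$

has probability $O(\log j/\phi_j)$. It shares a variable with $(\log j)^{O(1)}$ such events, all of rank $j+O(\log^2j)$.

We use the local lemma [1] in the following form. Finitely many events determined by independent variables can all be avoided if, for each event, the probabilities of the events sharing a variable with it sum to at most $1/4$. This applies to the events (15) of all sufficiently large ranks. Their complements are closed, so compactness gives one $\xi$ that avoids all of them.

For a cluster relevant to $\theta$, (14) and the Lipschitz property of $I$ give

$$\sum\alpha_uF(u;n,Z_n)=-\sum\alpha_u\log w(u)+o(1).$$

If its values of $F$ were within $\log j$ of one another, the left side would have absolute value at most $(k+3)\log j$. For large $j$, this is impossible because (15) fails. □
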